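# The L-shaped Method for Stochastic Quadratic Programs: Sharp Worst-Case Rates and Low-Dimensional Hard Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many cuts the L-shaped method can require on a two-stage stochastic quadratic program with a strongly convex first-stage cost. This method is the inner solver of the Benders-SQP algorithm of Kulkarni and Shanbhag. We assume that the recourse function is finite and smooth on the feasible set, with curvature at most $\kappa$ times that of the first-stage cost, and that all cuts are exact and are retained.

Our first set of results concerns the rate. For quadratic recourse, the worst-case number of cuts needed to reduce the optimality gap by a factor $\tau$ is $(\frac12+o(1))\,\kappa\ln(1/\tau)$ as $\kappa\to\infty$ and $\tau\to0$. Retaining every cut therefore does not give the $\sqrt\kappa$ dependence of accelerated methods. For general smooth recourse, the worst case is determined within a factor of two. The lower bound is attained by an explicit bound-constrained problem whose Hessian has condition number $1+O(1/\kappa)$. It also applies to the trust-region variant used in Benders-SQP.

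Our second set of results concerns dimension. The same rate is attained for $T$ iterations in dimension $O(\log^6\kappa\,\log T)$, on a problem that minimizes a multiple of $\|x\|^2$ over a polytope with at most $T+2$ vertices. Thus, in dimension $n$, a tenfold reduction of the gap can take $\exp(\Omega(n^{1/7}))$ cuts, although the objective is a perfectly conditioned quadratic and every master problem has a unique solution. Both constructions use first-stage inequality constraints.

## 1 Introduction

The subject of this paper is the cost of solving two-stage stochastic quadratic programs by cutting planes. These programs have the form

$$
\text{StQP}\qquad \underset{x\in X}{\text{minimize}}\quad F(x):=\tfrac12x^\top Px+c^\top x+\mathcal Q(x),
$$

where $X\subseteq\mathbb R^n$ is a nonempty polyhedron and $P\succ0$. The recourse function $\mathcal Q(x)=\mathbb E[\mathcal Q(x;\omega)]$ is an average over a finite scenario set $\Omega$, and $\mathcal Q(x;\omega)$ is the value of

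$$
\text{sub}_\omega\qquad \min_y\ \{\tfrac12y^\top D_\omega y+d_\omega^\top y:\ A_\omega x+B_\omega y=b_\omega,\ y\ge0\},\qquad D_\omega\succ0 .
$$

The function $\mathcal Q$ is convex. We write $x^*$ for the solution of (StQP), $F^*=F(x^*)$, and $\|x\|_P^2=x^\top Px$.

The Benders-SQP algorithm of Kulkarni and Shanbhag [9] solves one such problem in each major iteration. It uses an L-shaped method that keeps the first-stage quadratic in the master problem and approximates only $\mathcal Q$. In [9, §5.4], this choice is contrasted with projection methods, whose steplengths are limited by strong convexity and Lipschitz constants. The L-shaped method needs neither constant as an input. We ask how far its *rate* can be freed from them, in the following setting.

**Assumption 1.1** *The function $\mathcal Q$ is finite and differentiable on a neighborhood of $X$, and for some $\kappa\ge1$,*

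$$
\mathcal Q(x')\le \mathcal Q(x)+\nabla\mathcal Q(x)^\top(x'-x)+\tfrac\kappa2\|x'-x\|_P^2\qquad\forall x,x'\in X .
$$

We say that the recourse is *quadratic* if, on that neighborhood, $\mathcal Q$ is a quadratic function with Hessian $0\preceq H\preceq\kappa P$. The method we study is the exact-cut case of [9, Algorithm 2].

**Definition 1.2 (L-shaped method)** *Given $x_0\in X$, let $x_k$, for $k\ge1$, be the unique minimizer over $X$ of*

$$
F_k(x):=\tfrac12x^\top Px+c^\top x+\max_{0\le i<k}\{\mathcal Q(x_i)+\nabla\mathcal Q(x_i)^\top(x-x_i)\}.
$$

*The lower bound, upper bound and gap are $L_k=F_k(x_k)$, $U_k=\min_{i\le k}F(x_i)$ and $g_k=U_k-L_k$. For $\tau\in(0,1)$, let $k(\tau)$ be the least $k\ge1$ with $g_k\le\tau g_1$.*

Our results fall into two groups.

**1. The worst-case rate:**

- (i) For quadratic recourse, $k(\tau)\le\frac12(\kappa+2\sqrt\kappa+2)\ln(1/\tau)+O(\kappa)$ (Theorem 2.3). The leading constant is half of that given by the usual one-step analysis.
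- (ii) This constant cannot be improved. For every $\kappa\ge16$ we give an instance with quadratic recourse, $X=\mathbb R^n_+$ and $n=O(\kappa)$, on which each iteration after the first multiplies $F(x_k)-F^*$ by $1-2/\kappa+O(\kappa^{-2})$ (Theorem 3.3). On the same instance, one projected gradient step multiplies the distance to $x^*$ by $O(1/\kappa)$.
- (iii) With initial radius at least one, the trust-region method of [9] generates the same points on this instance (Corollary 3.5).

**2. The role of dimension:**

- (i) For quadratic recourse of rank $r$, a packing argument gives $k(\tau)\le 1+5^r\lceil\frac12\log_2(\kappa/\tau)\rceil$ (Proposition 2.4). In fixed dimension, the dependence on $\kappa$ is thus only logarithmic.
- (ii) This benefit is lost once the dimension is polylogarithmic. For large $\kappa$, the worst-case rate, including its leading constant, is attained for $T$ iterations with $P=I$, $H=\kappa I$ and $X$ a polytope of dimension $O(\log^6\kappa\,\log T)$ (Theorem 4.1). In particular, $5^r$ cannot be replaced by a polynomial in $r$.

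The cutting-plane method goes back to Kelley [8], and its use for recourse problems to Van Slyke and Wets [17]. Linderoth and Wright [12] added the box trust region that [9] extends to quadratic programs. An example of Nemirovski shows that Kelley's method can take a number of steps exponential in the dimension (see [7, Ch. XV] and [14, §3.3.2]). That example is nonsmooth, and it chooses unfavorably among many minimizers of the master problem. Neither feature is available here.

Cutting-plane methods with a strongly convex term in the master have also been studied in machine learning. Teo et al. [16] proved upper bounds of order $1/\tau$ in the nonsmooth case and $\kappa\ln(1/\tau)$ in the smooth case. Zhang, Saha and Vishwanathan [18] showed that the nonsmooth bound is tight. Zhou, Gupta and Udell [19] proved linear convergence of a limited-memory variant for polyhedral terms. For multistage problems, Lan [11] gave packing bounds, and Barros and Guigues [2] recently obtained dimension-free bounds for a modified method under strong convexity.

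For smooth recourse, the best earlier lower bound of which we are aware is the general first-order bound of order $\sqrt\kappa\ln(1/\tau)$ [14, §2.1.4], whose hard instances have dimension at least the number of iterations. Cutting-plane models do achieve accelerated rates when the query points are chosen differently [4, 10]. Our results show that the unmodified method does not.

Our constructions borrow several ideas. Prescribing the Gram matrix of a trajectory and then building an instance around it comes from performance estimation [3, 15]. Cyclic trajectories were used in [6] to rule out acceleration of the heavy-ball method. The vertex-by-vertex random construction in Lemma 4.2 follows the approach to orthogonal representations of graphs in [13]. The dyadic index sets in section 4.3 are those of Fenwick's data structure [5].

Four sections follow. Section 2 proves the upper bounds. Section 3 presents the explicit instance and its consequences, and section 4 gives the low-dimensional construction. Section 5 lists what remains open.

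## 2 Upper bounds on the number of cuts

We first recall the one-step analysis, then sharpen it for quadratic recourse, and finally treat fixed dimension. Let $\epsilon_k:=F^*-L_k$. Both $\epsilon_k$ and $g_k$ are nonincreasing, and $0\le\epsilon_k\le g_k$. Since $x_k$ minimizes the strongly convex function $F_k$ over $X$,

$$
F_k(x)\ge L_k+\tfrac12\|x-x_k\|_P^2\qquad\forall x\in X. \tag{1}
$$

### 2.1 The one-step estimate

The next lemma is a form of the known linear rate (cf. [16]).

**Lemma 2.1** *Under Assumption 1.1,*

$$
F(x_k)-L_k\le\kappa(\epsilon_{k-1}-\epsilon_k)\qquad\forall k\ge2. \tag{2}
$$

*Consequently $g_{k+\lceil\kappa\rceil}\le\epsilon_k$ for $k\ge1$, and $k(\tau)\le(\kappa+1)\ln(1/\tau)+\kappa+3$.*

**Proof :** The model $F_k$ contains the cut at $x_{k-1}$, so $F(x_k)-L_k\le\frac\kappa2\|x_k-x_{k-1}\|_P^2$. By (1),

$$
L_k\ge F_{k-1}(x_k)\ge L_{k-1}+\tfrac12\|x_k-x_{k-1}\|_P^2 .
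$$

These two inequalities give (2). The left side of (2) is at least $g_k$. Summing (2) over the indices $k+1,\dots,k+\lceil\kappa\rceil$ therefore gives $\lceil\kappa\rceil g_{k+\lceil\kappa\rceil}\le\kappa\epsilon_k$.

The left side is also at least $\epsilon_k$. Hence $\epsilon_k\le\frac{\kappa}{\kappa+1}\epsilon_{k-1}$, and so $\epsilon_k\le e^{-(k-1)/(\kappa+1)}g_1$. The bound on $k(\tau)$ follows. ■

### 2.2 A sharper estimate for quadratic recourse

Suppose that the recourse is quadratic, and put $z_k=H^{1/2}(x_k-x^*)$. Then

$$
F_k(x)=F(x)-\tfrac12\min_{i<k}\|x-x_i\|_H^2,
$$

and $F(x)\ge F^*+\frac12\|x-x^*\|_H^2$ on $X$. Therefore

$$
\tfrac12\|z_k-z_i\|^2\ \ge\ F(x_k)-L_k\ \ge\ \tfrac12\|z_k\|^2+\epsilon_k\qquad\forall\, i<k. \tag{3}
$$

Lemma 2.1 used only the newest cut. We now use all the cuts in a window.

**Lemma 2.2** *For quadratic recourse and all $k,m\ge1$,*

$$
\frac1m\sum_{i=1}^m\epsilon_{k+i}\le\frac{\kappa}{\kappa+m}\,\epsilon_k .
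$$

**Proof :** By (3), $2z_i^\top z_j\le\|z_i\|^2-2\epsilon_j$ whenever $i<j$. Hence

$$
0\le\frac12\Big\|\sum_{i=1}^mz_{k+i}\Big\|^2\le\sum_{i=1}^m(m-i+1)\,\tfrac12\|z_{k+i}\|^2-\sum_{i=1}^m(i-1)\,\epsilon_{k+i}.
$$

By (2) and (3), $\frac12\|z_{k+i}\|^2\le\kappa(\epsilon_{k+i-1}-\epsilon_{k+i})-\epsilon_{k+i}$. Substituting this and summing by parts, we obtain

$$
0\le\kappa\sum_{i=1}^m(\epsilon_k-\epsilon_{k+i})-m\sum_{i=1}^m\epsilon_{k+i},
$$

which is the claim. ■

**Theorem 2.3** *For quadratic recourse and every $\tau\in(0,1)$,*

$$
k(\tau)\le\tfrac12(\kappa+2\sqrt\kappa+2)\ln(1/\tau)+\kappa+\sqrt\kappa+3 .
$$

**Proof :** Let $m=\lceil\sqrt\kappa\rceil$, $\Lambda=\kappa+2\sqrt\kappa+2$ and $q=e^{-2/\Lambda}$. Since $\kappa/m+m+1\le2\sqrt\kappa+2$, we have $(m+1)(\kappa+m)\le m\Lambda$. The arithmetic-geometric mean inequality gives

$$
\frac1m\sum_{i=1}^mq^i\ge q^{(m+1)/2}\ge1-\frac{m+1}{\Lambda}\ge\frac{\kappa}{\kappa+m}.
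$$

By Lemma 2.2, for each $k$ there is therefore an $i\in\{1,\dots,m\}$ with $\epsilon_{k+i}\le q^i\epsilon_k$. Applying this repeatedly from $k=1$ and using monotonicity, we get $\epsilon_k\le q^{k-m}\epsilon_1$ for all $k$.

Thus $\epsilon_k\le\tau g_1$ for $k=m+\lceil\frac\Lambda2\ln(1/\tau)\rceil$. By Lemma 2.1, the gap is at most $\tau g_1$ after $\lceil\kappa\rceil$ further iterations. ■

### 2.3 Fixed dimension

The following bound is a standard packing argument (cf. [11]). We include it for comparison with section 4.

**Proposition 2.4** *For quadratic recourse with $\operatorname{rank}H=r$, we have $k(\tau)\le1+5^r\lceil\frac12\log_2(\kappa/\tau)\rceil$.*

**Proof :** Suppose $g_k>\tau g_1$, and let $R=\sqrt{2\tau g_1}$. The points $z_1,\dots,z_k$ lie in an $r$-dimensional space. Taking $x=x^*$ in (1) gives $\|z_j\|^2\le2\kappa\epsilon_j$, so $\|z_j\|\le R\sqrt{\kappa/\tau}$. By (3), $\|z_j-z_i\|\ge\max\{R,\|z_j\|\}$ for $i<j\le k$.

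A comparison of volumes shows that the ball $\|z\|\le2R$ contains at most $5^r$ of these points. The same holds for each shell $2^lR<\|z\|\le2^{l+1}R$ with $l\ge1$. Hence $k\le5^r\lceil\frac12\log_2(\kappa/\tau)\rceil$. ■

## 3 A cyclic instance that attains the bound

This section constructs an instance whose iterates visit the coordinate axes cyclically while slowly shrinking. Section 3.1 gives two tools that are also used in section 4. Section 3.2 computes the iterates, and section 3.3 draws the consequences.

### 3.1 Preliminaries

All our instances have the form

$$
P=I,\qquad c=0,\qquad \mathcal Q(x)=\tfrac12x^\top Hx,\qquad H\succ0,\qquad 0\in X, \tag{4}
$$

with every coordinate bounded below on $X$. Thus $x^*=0$ and $F^*=0$.

**Lemma 3.1** *Up to an additive constant, the function $\mathcal Q$ in (4) is the recourse function of an instance of (StQP). The instance can have any number of scenarios, and it has relatively complete recourse and unique second-stage multipliers.*

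**Proof :** Choose vectors $b_\omega$ with $x+b_\omega>0$ on $X$. Set $A_\omega=-I$, $B_\omega=I$, $D_\omega=H$ and $d_\omega=-Hb_\omega$. Near $X$, the only feasible point of $(\text{sub}_\omega)$ is $y=x+b_\omega>0$. Its cost is $\frac12x^\top Hx-\frac12b_\omega^\top Hb_\omega$. No bound is active and $B_\omega$ is nonsingular, so the multipliers are unique. ■

We are also free to prescribe $x_0$. If an implementation computes $x_0$ from the master problem without cuts, subtract $x_0^\top x$ from the first-stage cost and add it to $\mathcal Q$. This makes the desired $x_0$ the first point, and changes neither $F$ nor any $F_k$.

**Lemma 3.2** *Consider an instance (4) and a point $\bar x\in X$. Let $\gamma$ be a probability vector on $\{0,\dots,k-1\}$, supported on cuts that attain the maximum in $F_k(\bar x)$. Suppose that*

$$
w=\bar x+\sum_i\gamma_iHx_i
$$

*satisfies $w^\top(x-\bar x)\ge0$ for all $x\in X$. Then $x_k=\bar x$. This remains true if cuts outside the support of $\gamma$ are deleted.*

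**Proof :** Replace the maximum in $F_k$ by the $\gamma$-average of the cuts. The result is a convex minorant of $F_k$ that agrees with $F_k$ at $\bar x$ and has gradient $w$ there. So $\bar x$ minimizes both functions over $X$. The same argument applies after the deletions. ■

### 3.2 The instance and its iterates

Fix $a\in(0,\frac1{10}]$. Let $\rho\in(0,1)$ be the positive root of

$$
2a\rho^3+(1+4a^2)\rho^2=1, \tag{5}
$$

and put

$$
t=\frac1{1+2a\rho},\qquad h=\frac{\rho}{t\,a\,(1-4a^2)} .
$$

By (5), $\rho^{-2}=1+2a\rho+4a^2\le1.24$. Also $t\ge\frac56$ and $1-t=2a\rho t$. Let $p$ be the least integer with $\rho^{p-3}\le\frac13$. Then $p\ge14$.

We work in $\mathbb R^{p+1}$, with unit vectors $e_j$ indexed by $j$ modulo $p$ and one further unit vector $e_*$. Define the symmetric matrix $C$ by

$$
Ce_j=e_j-a(e_{j-1}+e_{j+1})+2a^2(e_{j-2}+e_{j+2}),\qquad Ce_*=e_* .
$$

Then $\|C-I\|\le2a+4a^2<1$. The instance is (4) with $X=\mathbb R_+^{p+1}$ and $H=hC$, started from

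$$
x_0=t(e_0+2ae_{-1})+\zeta e_*,\qquad \zeta=\sqrt{(1-t)(1+t-4a^2\rho^2)} .
$$

It satisfies $H\preceq\kappa P$ with $\kappa=h(1+2a+4a^2)$. This quantity is continuous in $a$, equals $1/a+O(1)$ as $a\to0$, and is below $16$ at $a=\frac1{10}$. Hence every $\kappa\ge16$ arises.

**Theorem 3.3** *For every $\kappa\ge16$, the L-shaped method on this instance generates*

$$
x_k=\rho^ke_k\qquad\forall k\ge1 .
$$

*The values $F(x_0),F(x_1),\dots$ decrease strictly, and*

$$
g_k\ge U_k-F^*\ge\tfrac12\rho^{2k}g_1,\qquad \rho^2=1-\frac2\kappa+O(\kappa^{-2}).
$$

*The dimension is $\kappa\ln3+O(1)$, and $\nabla^2F$ has condition number $1+O(1/\kappa)$.*

**Proof :** We use induction on $k$ and apply Lemma 3.2 with $\bar x=\rho^ke_k$. On the orthant, its condition reads $w\ge0$ and $w^\top e_k=0$.

Let $v_k=C(e_{k-1}+2ae_{k-2})$. Direct calculation gives

$$
v_k=2a^2e_{k+1}-a(1-4a^2)e_k+(1-2a^2)e_{k-1}+ae_{k-2}+4a^3e_{k-4}. \tag{6}
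$$

In particular,

$$
Cx_0=tv_1+\zeta e_*,\qquad x_0^\top Cx_0=t^2+\zeta^2=1-4a^2\rho^2(1-t). \tag{7}
$$

*Step 1: for $k\ge2$, the two newest cuts are maximal at $\bar x$.* The $i$th cut is $h\phi_i$, where $\phi_i(x)=x_i^\top Cx-\frac12x_i^\top Cx_i$. Define

$$
\theta_k=\rho^{2k}\big(-a\rho^{-1}-\tfrac12\rho^{-2}\big)=\rho^{2k}\big(2a^2\rho^{-2}-\tfrac12\rho^{-4}\big).
$$

The two expressions agree by (5). The sequence $\theta_k$ is negative and increasing, and $\theta_k\ge-\frac12\rho^{2k-4}$.

For $1\le i<k$, put $l=k-i$. There are three cases.

- If $l\in\{1,2\}$, then $\phi_i(\bar x)=\theta_k$.
- If $3\le l\le p-3$, then $\phi_i(\bar x)=-\frac12\rho^{2k-2l}\le\theta_k$.
- If $l>p-3$, then $y:=\rho^{-l}\ge3$, and $\phi_i(\bar x)\le\rho^{2k}(y-\frac12y^2)\le-\frac32\rho^{2k}\le\theta_k$.

For $i=0$ we use (6) and (7).

- If $k=2$, then $\phi_0(\bar x)=2a^2\rho^2-\frac12=\theta_2$.
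- If $3\le k\le p-4$, then $\phi_0(\bar x)=-\frac12x_0^\top Cx_0\le\theta_2\le\theta_k$.
- If $k\ge p-3$, then $\phi_0(\bar x)\le\frac13-0.48<-0.14$, whereas $\theta_k\ge-\frac1{18}(1.24)^2>-0.09$.

*Step 2: weights for $k\neq2$.* For $k\ge3$, take $\gamma_{k-1}=t$ and $\gamma_{k-2}=1-t$. Then

$$
w=\rho^ke_k+ht\rho^{k-1}v_k .
$$

By (6) and the definition of $h$, the coordinate of $w$ along $e_k$ vanishes and all others are nonnegative. For $k=1$ there is a single cut, and $w$ is the same expression plus $h\zeta e_*$.

*Step 3: weights for $k=2$.* With weight $\gamma$ on the cut at $x_0$,

$$
w=\rho^2e_2+h\big[(1-\gamma)\rho\,Ce_1+\gamma(tv_1+\zeta e_*)\big].
$$

The coordinate along $e_2$ is $\rho^2-h(1-\gamma)\rho a+2h\gamma ta^2$. At $\gamma=1-t$ it equals $\rho^2-ht\rho a(1-4a^2t)\le0$. At $\gamma=\frac12$ it is positive, because $ha\le\frac54\rho$. So it vanishes for some $\gamma\in[1-t,\frac12]$, and we take this $\gamma$.

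The only other coordinates that contain a negative term are those along $e_1$ and $e_0$. After division by $h$, they are

$$
(1-\gamma)\rho-\gamma ta(1-4a^2)\ge\tfrac12(\rho-a)>0
$$

and

$$
\gamma t(1-2a^2)-(1-\gamma)\rho a\ge t\rho a\,\big(2t(1-2a^2)-1\big)>0 .
$$

This completes the induction.

*Step 4: the objective values.* For $k\ge1$, $F(x_k)=\frac12(1+h)\rho^{2k}$. By (5) and (7),

$$
\|x_0\|^2\ge x_0^\top Cx_0\ge1-4a^2\rho^2>\rho^2,
$$

so $F(x_0)>F(x_1)$ and $U_k=F(x_k)$. Moreover,

$$
L_1=-\tfrac12\rho^2-\tfrac h2x_0^\top Cx_0\ge-\tfrac12(1+h),
$$

so $g_1\le1+h$. This proves the gap estimate. The remaining statements follow from $\rho^{-2}=1+2a+O(a^2)$, $\kappa=1/a+O(1)$ and $\|C-I\|\le2a+4a^2$. ■

### 3.3 Implications for L-shaped methods

Theorem 3.3 gives $k(\tau)\ge(\frac\kappa2-O(1))\ln\frac1{2\tau}$ for $\tau<\frac12$. Combining this with section 2 yields the worst case.

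**Corollary 3.4** *As $\kappa\to\infty$ and $\tau\to0$, the supremum of $k(\tau)$ over instances with quadratic recourse is $(\frac12+o(1))\,\kappa\ln(1/\tau)$. Over all instances satisfying Assumption 1.1, it lies between this quantity and $(1+o(1))\,\kappa\ln(1/\tau)$.*

The instance itself is easy. A projected gradient step of length $1/(1+h)$ multiplies the distance to $x^*$ by at most $\|C-I\|=O(1/\kappa)$. The slowness comes entirely from modeling the recourse curvature by cuts.

We next consider the trust-region method of [9, §4.2]. It restricts the master problem to a box around an incumbent, which is $x_0$ or an earlier trial point. It reduces the radius only after a trial point that is worse than the incumbent. It may delete cuts, but it keeps the new cut and those active at the last master solution.

**Corollary 3.5** *Apply this trust-region method to the instance of Theorem 3.3, starting from $x_0$ with the cut at $x_0$ as the initial model and with radius at least one. Until it stops, its trial points are $x_1,x_2,\dots$.*

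**Proof :** We argue by induction. Since $F(x_k)$ decreases strictly, the radius is never reduced. All the points $x_k$ lie in $[0,1]^{p+1}$, so the box always contains the next one.

The weights used for $x_{k+1}$ involve only the cut at $x_k$, which is new, and the cut at $x_{k-1}$, which is active at $x_k$. Both are retained, so Lemma 3.2 applies. ■

Any smaller initial radius is covered by scaling $x_0$.

**Remark 3.6** Strict complementarity fails at $x^*=0$, but this is immaterial over a finite horizon. Replace $F(x)$ by $F(x-\varepsilon\mathbf 1)$ with $\varepsilon>0$, translating both of its parts. Then no bound is active at the solution. Each master problem is strongly convex, so any fixed number of iterates and gaps depend continuously on $\varepsilon$.

## 4 Hard instances of polylogarithmic dimension

The instance of section 3 has dimension of order $\kappa$. Proposition 2.4 only forces a hard instance to have dimension of order $\log\kappa$. We now show that a power of $\log\kappa$ suffices.

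**Theorem 4.1** *There are absolute constants $\kappa_0$ and $C_0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $T\ge2$, there exist*

$$
n\le C_0(\ln\kappa)^6\ln T,
$$

*a polytope $X\subset\mathbb R^n$ that contains the origin and has at most $T+2$ vertices, and a point $x_0\in X$, such that the L-shaped method applied to (4) with $H=\kappa I$ satisfies*

$$
g_k\ge U_k-F^*\ge\frac13\exp\Big(-\Big(2+\frac1{\ln\kappa}\Big)\frac k\kappa\Big)\,g_1,\qquad 1\le k\le T .
$$

In section 3, all but neighboring iterates within a cycle are exactly orthogonal. In low dimension they can only be nearly orthogonal, and the errors are much larger than the progress made in one iteration.

We therefore assign levels to the iterates as in a binary counter. A cut of level $\nu$ carries a weight proportional to $2^\nu$ for $2^\nu$ iterations. Its inner products are prescribed exactly over a somewhat longer period. Beyond that period, the weighted error is small compared with the accumulated progress. Iterates of higher level have slightly smaller norms, and this prevents the method from returning to earlier points.

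### 4.1 Vectors with partially prescribed inner products

We use the standard bound on spherical caps [1, Lemma 2.2]. If $\zeta$ is uniform on the unit sphere of an $n'$-dimensional subspace and $\|v\|\le1$, then

$$
\Pr(|\zeta^\top v|>\varepsilon)\le2e^{-n'\varepsilon^2/2}.
$$

**Lemma 4.2** *Let $0<\alpha\le\vartheta$ and $K\ge1$ satisfy $4K\vartheta^2\le\alpha$. Consider a graph on $V$ vertices, ordered so that each vertex has at most $K$ earlier neighbors. Let its edges carry numbers $t_{ij}$ with $|t_{ij}|\le\vartheta$. If $n\ge K+8\alpha^{-2}\ln(2V)$, then there are unit vectors $v_i\in\mathbb R^n$ with $v_i^\top v_j=t_{ij}$ on edges, and $|v_i^\top v_j|\le\alpha$ for all other pairs $i\ne j$.*

**Proof :** We construct the vectors in order. The Gram matrix of the earlier neighbors of $j$ is $I+E$, where each absolute row sum of $E$ is at most $K\vartheta\le\frac14$. Hence some combination $y$ of these neighbors, with coefficients at most $2\vartheta$ in absolute value, satisfies $y^\top v_i=t_{ij}$ for each of them.

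It follows that $\|y\|^2\le2K\vartheta^2\le\alpha/2$. By induction, it also follows that $|y^\top v_i|\le2K\vartheta^2\le\alpha/2$ for every earlier nonneighbor $i$.

Choose $\zeta$ uniformly among the unit vectors orthogonal to the earlier neighbors. For each earlier $i$, the event $|\zeta^\top v_i|>\alpha/2$ has probability at most $1/V$. So some $\zeta$ avoids all these events. The vector $v_j=y+\sqrt{1-\|y\|^2}\,\zeta$ has the required properties. ■

### 4.2 Constructing the polytope

In the rest of this section, asymptotic notation refers to $\kappa\to\infty$. It is uniform in $T$ and in all indices.

**Parameters.** Let $\eta=1/\kappa$ and $s=(2+1/\ln\kappa)\eta$. For a positive integer $d$, put

$$
N=2^d,\qquad m=100d^2,\qquad M=4m,\qquad K=(d+1)(2M+1),\qquad \beta=\tfrac12smN,\qquad\delta=\beta/d^2 .
$$

Let $d$ be the largest integer with $K\beta\le10^{-3}$. Then $d=\Theta(\ln\kappa)$ and $\beta=\Theta(d^{-3})$. In particular,

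$$
m\beta=o(1),\qquad sN=o(\beta),\qquad \delta/N=50s,\qquad (2+5\beta)\eta<(1-\beta)s, \tag{8}
$$

where the last inequality holds for large $\kappa$ because $\beta=o(1/\ln\kappa)$.

**Levels.** The *level* $\nu(i)$ of $i\in\{0,\dots,T\}$ is the largest $\nu\le d$ such that $2^\nu$ divides $i$. Indices of level $d$ are called *top* indices. Define

$$
\sigma(\nu)=2\beta-\tfrac12\delta\nu(\nu+1)\quad(0\le\nu<d),\qquad \sigma(d)=-\beta .
$$

Then $\frac32\beta\le\sigma(\nu)\le2\beta$ for $\nu<d$. Put

$$
\sigma_i=\sigma(\nu(i)),\qquad q_i=e^{-si},\qquad u_i=(1+\sigma_i)q_i .
$$

Distinct indices $i$ and $j$ are *linked* if $|i-j|\le M2^{\max\{\nu(i),\nu(j)\}}$.

**Lemma 4.3** *For large $\kappa$, there are points $x_0,\dots,x_T$ in dimension $O(d^6\ln T)$ such that $\|x_i\|^2=2u_i$ and, for $i<j$,*

$$
x_i^\top x_j=u_i-q_j\ \text{ if $i,j$ are linked},\qquad 0\le x_i^\top x_j\le u_i-q_j\ \text{ otherwise}. \tag{9}
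$$

**Proof :** For $i<j$, write $\ell=s(j-i)$ and

$$
c_{ij}=\frac{u_i-q_j}{2\sqrt{u_iu_j}}=\frac{(1+\sigma_i)e^{\ell/2}-e^{-\ell/2}}{2\sqrt{(1+\sigma_i)(1+\sigma_j)}} .
$$

The last expression increases with $\ell$, and equals $\frac12(\sigma_i+\ell)+O(\beta^2)$ for $0\le\ell\le8\beta$.

A linked pair has $\ell\le sMN=8\beta$, so $|c_{ij}|\le6\beta$. For an unlinked pair, either $\sigma_i\ge\frac32\beta$, or $i$ is a top index and $\ell>8\beta$. In both cases $c_{ij}\ge\beta/2$.

Order the indices by nonincreasing level. For each $\nu\ge\nu(j)$, at most $2M+1$ indices of level $\nu$ are linked to $j$. So each index has at most $K$ earlier neighbors in the graph of links.

Apply Lemma 4.2 with $\alpha=\beta/4$, $\vartheta=7\beta$ and $t_{ij}=(c_{ij}-\alpha)/(1-\alpha)$. Its hypothesis holds because $K\beta\le1/784$. Add one coordinate and set

$$
x_i=\sqrt{2u_i}\,\big(\sqrt\alpha,\ \sqrt{1-\alpha}\,v_i\big).
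$$

The cosine of the angle between $x_i$ and $x_j$ equals $c_{ij}$ for linked pairs. For other pairs it lies in $[0,2\alpha]\subseteq[0,c_{ij}]$. ■

We take $X=\operatorname{conv}\{0,x_0,\dots,x_T\}$. Since $e^{-smN}=e^{-2\beta}\le1-\beta$, (9) implies that for $i<j$,

$$
x_i^\top x_j\ge-\beta q_i,\qquad\text{and}\qquad x_i^\top x_j\ge0\ \text{ unless $i$ is top and } j-i<mN. \tag{10}
$$

### 4.3 The multipliers of the master problem

Fix $k\in\{1,\dots,T\}$, and let $k_0$ be the largest top index below $k$. Write

$$
k-1-k_0=2^{\nu_1}+\dots+2^{\nu_r},\qquad d>\nu_1>\dots>\nu_r\ge0,
$$

where the sum may be empty. Define

$$
\mathcal A=\{k_0+2^{\nu_1}+\dots+2^{\nu_l}:1\le l\le r\},\qquad \mathcal B=\{k_0-lN:1\le l<m\}\cap[0,\infty).
$$

In increasing order, the elements of $\mathcal A$ have levels $\nu_1,\dots,\nu_r$. Each $i\in\mathcal A$ satisfies $k-i\le2^{\nu(i)}$.

Assign the weights

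$$
\gamma_i=\frac{2^{\nu(i)}}{8N}\quad(i\in\mathcal A),\qquad \gamma_i=\beta\quad(i\in\mathcal B),\qquad \gamma_{k_0}=1-\sum_{i\in\mathcal A\cup\mathcal B}\gamma_i,
$$

and $\gamma_i=0$ otherwise. The total weight of $\mathcal A$ is below $\frac18$, and that of $\mathcal B$ is $o(1)$ by (8). So $\gamma_{k_0}\ge\frac78-o(1)$. Every index of positive weight lies in $[k-mN,k)$ and is linked to $k$.

**Proposition 4.4** *Let $w=\eta x_k+\sum_i\gamma_ix_i$. For large $\kappa$, we have $w^\top x_k<0$, and $w^\top x_j>w^\top x_k$ for all $j\ne k$.*

**Proof :** Every index $i$ with $|i-k|\le2mN$ satisfies $q_i=(1+o(1))q_k$. For $i$ of positive weight,

$$
x_i^\top x_k=u_i-q_k=q_i\big(\sigma_i+1-e^{-s(k-i)}\big).
$$

This equals $(-1+o(1))\beta q_k$ for $i=k_0$. It is at most $(2+o(1))\beta q_k$ for $i\in\mathcal A$, and it is $O(\beta q_k)$ for $i\in\mathcal B$. Since $\eta=o(\beta)$,

$$
w^\top x_k\le\big(-\tfrac78+\tfrac28+o(1)\big)\beta q_k\le-\tfrac12\beta q_k. \tag{11}
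$$

We distinguish four ranges of $j$.

*Case 1: $j\ge k+mN$.* By (10), $w^\top x_j\ge0$, and (11) gives the claim.

*Case 2: $j\le k_0$.* By (10), a negative product $x_i^\top x_j$ occurring in $w^\top x_j$ has $|i-j|<mN$. It is therefore at least $-(1+o(1))\beta q_k$.

If $\gamma_j>0$, then $\gamma_j\|x_j\|^2\ge(2-o(1))\beta q_k$. This outweighs all the negative terms, so $w^\top x_j>0$.

If $\gamma_j=0$, then either $j$ is not top or $j\le k_0-mN$. In both situations, (10) gives $x_i^\top x_j\ge0$ for all $i\ge k_0$. Negative terms can then come only from $\mathcal B$, so $w^\top x_j\ge-o(\beta q_k)$. Again (11) gives the claim.

*Estimates for Cases 3 and 4.* Let $k_0<j<k+mN$ with $j\ne k$, and put $Z_i=x_i^\top(x_j-x_k)$. By (10),

$$
w^\top(x_j-x_k)\ge\sum_i\gamma_iZ_i-(2+5\beta)\eta q_k. \tag{12}
$$

Let $i$ have positive weight. If $i$ equals $j$ or is linked to $j$, then (9) gives

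$$
Z_i\ \ge\ q_k-q_j+\begin{cases}0,& i<j,\\ 2q_j,& i=j,\\ (\sigma_j-\sigma_i)q_j,& i>j.\end{cases} \tag{13}
$$

For $i<j$ this is an equality. For $i=j$ we have $Z_j=u_j+q_k$, and $u_j\ge q_j$ because $j\in\mathcal A$. For $i>j$ we have $Z_i=q_k+(1+\sigma_j)q_j-(2+\sigma_i)q_i$, and $q_i\le q_j$.

Now suppose that $i\ne j$ has positive weight and is not linked to $j$. Top indices of positive weight lie within $2mN$ of $j$, so $i\in\mathcal A$ and $|i-j|\le(m+1)N$. If the pair were linked, (9) would assign to $x_i^\top x_j$ a value of at most

$$
q_{\min\{i,j\}}\big(2\beta+s(m+1)N\big)\le5\beta q_k .
$$

The actual value is nonnegative. Hence (13) holds for $i$ with a loss of at most $5\beta q_k$.

For such an $i$ we have $|i-j|>M2^{\nu(i)}$ and $k-i\le2^{\nu(i)}$, so $2^{\nu(i)}<|k-j|/(M-1)$. The levels in $\mathcal A$ are distinct. The total weighted loss $\mathcal E$ therefore satisfies

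$$
\mathcal E\le\frac{2|k-j|}{8N(M-1)}\cdot5\beta q_k\le\tfrac14s|k-j|q_k,\qquad\text{and }\ \mathcal E=0\ \text{ if }|k-j|=1. \tag{14}
$$

*Case 3: $k<j<k+mN$.* Here $s(j-k)\le2\beta$, so $q_k-q_j\ge(1-\beta)s(j-k)q_k$. Only the first line of (13) occurs. By (14),

$$
\sum_i\gamma_iZ_i\ge q_k-q_j-\mathcal E\ge(1-\beta)sq_k,
$$

both for $j=k+1$ and for $j\ge k+2$. By (8), the right side of (12) is positive.

*Case 4: $k_0<j<k$.* We have $q_k\le q_j$, $q_j-q_k\le s(k-j)q_j$ and $(2+5\beta)\eta\le s$. So (12)–(14) give

$$
w^\top(x_j-x_k)\ge q_j\big(G-\tfrac94s(k-j)\big),\qquad G:=2\gamma_j+\sum_{i\in\mathcal A,\ i>j}\gamma_i(\sigma_j-\sigma_i).
$$

Since $\delta/N=50s$ and $\frac{50}{16}>\frac94$, it suffices to prove

$$
G\ge\frac{\delta(k-j)}{16N}. \tag{15}
$$

Suppose first that $j\in\mathcal A$. The later elements of $\mathcal A$ have total weight below $\gamma_j$, and $\sigma_j-\sigma_i\ge-\beta$ for each of them. Thus $G\ge\gamma_j\ge(k-j)/(8N)$, which implies (15).

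Suppose next that $j\notin\mathcal A$. Since $k-1\in\mathcal A$, there is a first element $i$ of $\mathcal A$ after $j$. Let $\nu=\nu(i)$. The preceding element of $\mathcal A\cup\{k_0\}$ is $i-2^\nu$, so $i-2^\nu<j<i$. It follows that

$$
\nu\ge1,\qquad \sigma_j\ge\sigma(\nu-1),\qquad k-j\le2^{\nu+1}-1 .
$$

The elements of $\mathcal A$ after $i$ have distinct levels below $\nu$. Using $\sigma(l-1)-\sigma(l)=l\delta$ for $1\le l<d$, we obtain

$$
\begin{aligned}
8NG&\ge\delta\nu2^\nu-\delta\sum_{\mu=0}^{\nu-1}2^\mu\sum_{l=\mu+1}^{\nu-1}l\\
&\ge\delta\Big(\nu2^\nu-\sum_{l=1}^{\nu-1}l2^l\Big)=\delta\,(2^{\nu+1}-2)\ge\tfrac12\delta(k-j).
\end{aligned}
$$

This is (15). ■

**Proof of Theorem 4.1 :** We show by induction that the method generates the points of Lemma 4.3. The cut at $x_i$ is the function $\kappa(x_i^\top x-u_i)$. By (9), its value at $x_k$ is at most $-\kappa q_k$ for every $i<k$, with equality when $\gamma_i>0$.

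The vector of Lemma 3.2 is $\kappa w$. Proposition 4.4 shows that $x_k$ minimizes $w^\top x$ over $\{0,x_0,\dots,x_T\}$, and hence over $X$. So $x_k$ is the $k$th iterate.

We have $F(x_i)=(1+\kappa)u_i\ge e^{-si}F(x_0)$, and therefore $U_k-F^*\ge e^{-sk}F(x_0)$. Also $U_1\le F(x_0)$ and $L_1\ge-\kappa\ge-2F(x_0)$, so $g_1\le3F(x_0)$. The dimension bound follows from Lemma 4.3 and $d=\Theta(\ln\kappa)$. ■

**Corollary 4.5** *For all large $n$, there is an instance (4) in $\mathbb R^n$, with $X$ a polytope and $H$ a multiple of the identity, on which $k(1/10)\ge\exp(\Omega(n^{1/7}))$.*

**Proof :** Take $T=\lceil\kappa\rceil$ in Theorem 4.1. The dimension is $O(\ln^7\kappa)$, and $k(1/10)\ge s^{-1}\ln(10/3)\ge\kappa/2$ for large $\kappa$. Choose $\ln\kappa$ to be a small constant multiple of $n^{1/7}$, and embed the instance in $\mathbb R^n$. ■

This is a bound in terms of the dimension. The polytope has about as many vertices as there are iterations, so we do not obtain a bound that is superpolynomial in the input size.

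## 5 Summary and future directions

We have determined the worst-case rate of the exact-cut L-shaped method for stochastic quadratic programs with quadratic recourse, including its leading constant. For smooth recourse, the rate is determined within a factor of two. The number of cuts is linear in the ratio of recourse curvature to first-stage curvature. It remains so when the full objective is perfectly conditioned and the dimension is polylogarithmic. In particular, good conditioning of the Hessian of a QP approximation does not by itself make the inner iteration of Benders-SQP fast.

Three questions remain open.

- Our instances use first-stage inequalities. We do not know the worst case for quadratic recourse when $X$ is an affine space.
- For smooth recourse that is not quadratic, the leading constant is known only to lie in $[\frac12,1]$.
- For fixed $\tau\le\frac1{10}$ and quadratic recourse, the least dimension in which $\Omega(\kappa)$ cuts can be necessary lies between the orders $\log\kappa$ and $\log^7\kappa$.
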